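# Lot sizing with inventory gains is NP-hard for stationary data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the four constant capacity lot sizing problems with inventory gains that Waterer proved NP-hard using gains that vary over time. It is shown that all four remain NP-hard when the gain, the demand and the costs are the same in every period. The gain is part of the input, and may be confined to any prescribed open subinterval of $(1,2)$. If the setup costs may vary, then any open subinterval of $(1/2,2)$ may be prescribed. For nonnegative costs both ranges are best possible unless P = NP, as the problems are polynomially solvable outside them. A second reduction, with time varying data and demands in $\{0,1\}$, shows that the four problems are strongly NP-hard when every gain is $\gamma$ or $1/\gamma$, for any fixed rational $\gamma>1$ that is not an integer.

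**Key words:** Lot sizing, inventory gains, deteriorating inventory, stationary data, computational complexity, $\beta$-expansions.

## 1 Introduction

In single item lot sizing, demands over $n$ periods are met from production and stock at minimum setup, production and holding cost. In the problem with inventory gains, each unit held at the end of period $t$ becomes $\mu_t$ units in the next period. Gains above one model breeding or interest. Gains below one model decay, as in heat storage (Coniglio, Koster and Spiekermann, 2016).

The classification of Wolsey (2002) distinguishes the general problem (LS), the problem with Wagner-Whitin costs (WW), and the discrete problems without and with initial stock (DLS, DLSI). With constant capacity (CC) and no gains, all four are polynomially solvable (Florian and Klein, 1971; Van Vyve, 2003). Waterer (2007, Theorem 1) proved that their counterparts with gains, LS-CC-G, WW-CC-G, DLS-CC-G and DLSI-CC-G, are NP-hard.

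Waterer's reduction starts from a hard instance with varying capacities and takes the ratios of consecutive capacities as the gains. This leaves two questions. The first is whether the problems are hard when stock grows or decays at a constant rate. Such instances correspond to capacities in geometric progression, which are in general outside the polynomial families recently identified by Mehiri, Absi and Suzanne (2026). The second is whether the problems can be solved in pseudopolynomial time, as the classical capacitated problem with integer data can (Florian, Lenstra and Rinnooy Kan, 1980). To the best of the author's knowledge, neither question has been answered before.

Call a parameter *stationary* if it has the same value in every period. Theorems 1 and 2, with the classical case $\mu=1$, give the following classification of all four problems for nonnegative data and a stationary gain $\mu$.

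| Gain | Stationary costs | Arbitrary costs |
|---|---|---|
| $\mu\le 1/2$ | polynomial | polynomial |
| $1/2<\mu<1$ | polynomial | NP-hard |
| $\mu=1$ | polynomial | polynomial |
| $1<\mu<2$ | NP-hard | NP-hard |
| $\mu\ge 2$ | polynomial | polynomial |

In the NP-hard entries $\mu$ is part of the input. They hold with stationary demand and with $\mu$ confined to any fixed open subinterval of the range shown. In particular, the problems are NP-hard when no parameter depends on time. The polynomial entries allow arbitrary demands. Theorem 3 answers the second question: with time varying data, the problems are strongly NP-hard even if every gain is $3/2$ or $2/3$.

The first reduction uses expansions of numbers in a noninteger base (Parry, 1960). Boker, Henzinger and Otop (2015) relate such expansions to decision problems on discounted sums. The second reduction builds long numbers from short rational ones. Wojtczak (2018) did this for knapsack problems using many prime denominators, whereas here the powers of one fixed rational suffice. The polynomial cases are obtained mainly by known techniques, and are included to show that the ranges are sharp.

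Section 2 formulates the problems. Section 3 encodes exact cover in a stationary stock recursion, and Section 4 derives the classification. Section 5 proves strong NP-hardness, and Section 6 concludes.

## 2 Formulation

Let $N=\{1,\dots,n\}$. The demands $d_t$ and the setup, production and holding costs $f_t,p_t,h_t$ are nonnegative rationals. The gains $\mu_t$, $t\in N$, are positive rationals, and $\mu_0=1$. The data are listed period by period, even when stationary. With the capacity scaled to one, the production $x_t$, setups $y_t$ and stocks $s_t$ are chosen to

$$
\begin{aligned}
\text{minimize}\quad & h_0s_0+\sum_{t\in N}(p_tx_t+f_ty_t+h_ts_t)\\
\text{subject to}\quad & \mu_{t-1}s_{t-1}+x_t=d_t+s_t, && t\in N,\\
& 0\le x_t\le y_t,\quad y_t\in\{0,1\}, && t\in N,\\
& s_t\ge 0, && t\in N\cup\{0\}.
\end{aligned}
$$

LS-CC-G also requires $s_0=s_n=0$. WW-CC-G is its special case with $p_t+h_t\ge\mu_tp_{t+1}$ for $t<n$. Every instance constructed below has $p_t=0$, and so satisfies this condition. DLSI-CC-G requires $x_t=y_t$ for all $t$, and DLS-CC-G requires $s_0=0$ as well. As in Wolsey (2002), the final stock is not fixed in the discrete problems. The price $h_0\ge0$ of initial stock is a separate parameter that matters only in DLSI-CC-G.

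Waterer's projection multiplies the quantities of period $t$ by a weight $w_t>0$, where $w_{t+1}=w_t/\mu_t$ and $w_0=w_1$. The result is an equivalent problem without gains. It has capacities $w_t$, demands $\hat d_t=w_td_t$, stocks $\hat s_t=w_ts_t$, and unit costs $p_t/w_t$ and $h_t/w_t$.

A schedule with $s_0=0$ and $s_n>0$ can be *trimmed* by stopping production once the total projected demand has been produced. The trimmed schedule is feasible for LS-CC-G and costs no more.

## 3 A polynomial transformation from exact cover

An instance of the NP-complete exact cover problem (Karp, 1972) consists of nonempty sets $X_1,\dots,X_m\subseteq\{1,\dots,q\}$. It asks for a set $J\subseteq\{1,\dots,m\}$ such that the sets $X_j$, $j\in J$, partition $\{1,\dots,q\}$.

Fix a nonempty open interval $I\subseteq(1,2)$. This section encodes an exact cover instance in a horizon $n$, a gain $\beta\in I$ and a demand $d$. For $\mathbf y\in\{0,1\}^n$, the stock under full production and no initial stock is

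$$
S_t(\mathbf y)=\sum_{i=1}^t\beta^{t-i}(y_i-d),\qquad 0\le t\le n. \tag{1}
$$

Let $U=d/(\beta-1)$ and $u_t=U-S_t$. Then

$$
u_0=U,\qquad u_t=\beta u_{t-1}-y_t, \tag{2}
$$

so the setups can be viewed as digits of $U$ in base $\beta$. The number $U$ will be slightly larger than one. If the stock is to stay nonnegative and finish near zero, then a choice of digit arises only when $\beta u_{t-1}$ lies between $1$ and $U$. The construction provides one such choice for each set $X_j$.

### 3.1 The base

The starting point is a number $\alpha\in I$, an integer $\ell\ge2$, and a set $E\subseteq\{1,\dots,\ell\}$ containing $\ell$, such that

$$
\sum_{i\in E}\alpha^{-i}=1,\qquad 0<r_k:=\sum_{i\in E,\ i>k}\alpha^{k-i}<1\quad(1\le k<\ell). \tag{3}
$$

The density of such numbers is due to Parry (1960), and the short argument is recalled. Pick $\xi\in I$. Choose digits $e_k\in\{0,1\}$ successively so that

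$$
\varphi_k(x)=x^k\Big(1-\sum_{i\le k}e_ix^{-i}\Big)
$$

satisfies $0\le\varphi_k(\xi)<1$ for all $k\ge1$. If finitely many digits equal one, then let $E$ be their positions and take $\alpha=\xi$.

Otherwise take a large $\ell$ with $e_\ell=1$, let $E=\{i\le\ell:e_i=1\}$, and define $\alpha$ by the equation in (3). Then $\alpha\le\xi$, and $\alpha\to\xi$ as $\ell$ grows, so $\alpha\in I$ for large $\ell$. For $k<\ell$, the function $\varphi_k$ is positive and increasing on $[\alpha,\xi]$. Hence $0<r_k=\varphi_k(\alpha)\le\varphi_k(\xi)<1$. In both cases $\alpha>1$ implies $\ell\ge2$.

### 3.2 The gain and the demand

Let $g\ge\ell$ be a large integer. Throughout Section 3, asymptotic notation refers to $g\to\infty$, and is uniform over all exact cover instances, sets $J$ and periods $t$. Thus $g$ can be fixed as a constant depending only on $I$. Define

$$
R=2gm,\qquad \Lambda=(q+2)R,\qquad t_j=\Lambda\big(j+(m+1)j^2\big)\quad(0\le j\le m),\qquad n=2t_m+\Lambda .
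$$

The periods $t_1,\dots,t_m$ are called *decision periods*. As in the standard quadratic construction of Sidon sets, the differences $t_i-t_j$ with $i>j$ are distinct. Indeed, the residue of $(t_i-t_j)/\Lambda$ modulo $m+1$ is $i-j$, and the quotient is $i^2-j^2$.

Let

$$
B=\{\,n-t_i+g+kR:\ 1\le i\le m,\ k\in X_i\,\}.
$$

The listed numbers are distinct odd multiples of $g$, and all exceed $t_m+\Lambda$. Define the real number $\beta\in(\alpha,2)$ by

$$
\sum_{i\in E}\beta^{-i}+\sum_{b\in B}\beta^{-b}=1, \tag{4}
$$

and put $\omega=\beta^{-2g}=o(1)$. Since $\Lambda\ge6g$, the second sum in (4) is $O(\omega^3)$. Hence $\beta=\alpha+o(1)$, and $\beta\in I$ for large $g$. Once $\omega\le1/2$,

$$
m\beta^{-R}=m\omega^m\le\omega. \tag{5}
$$

Obtain the set $P$ from $\{2g,4g,\dots,n\}$ by replacing $2g$ with $2g+1$, and $t_j+2g$ with $t_j+2g+2$ for $1\le j\le m$. It contains $n$ and all decision periods. Define $T$, $\varepsilon$, $U$ and $d$ by

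$$
T=\sum_{k=1}^q\beta^{-g-kR},\qquad
\varepsilon=\sum_{t\in P}\beta^{-t}+\beta^{-n}(\varepsilon-T),\qquad
U=1+\varepsilon,\qquad d=(\beta-1)U. \tag{6}
$$

Here $T=o(\omega)$. The least element of $P$ is $2g+1$ and the others are at least $4g$, so

$$
\varepsilon=(\beta^{-1}+o(1))\,\omega. \tag{7}
$$

In particular, $d=\alpha-1+o(1)$ lies in $(0,1)$.

### 3.3 The schedule of a subfamily

Let $J\subseteq\{1,\dots,m\}$ and $J_0=J\cup\{0\}$. For $j\in J_0$ and $b\in B$, consider the sum

$$
t_j+b=n+g+kR+(t_j-t_i),\qquad k\in X_i .
$$

If $j<i$, then it is an odd multiple of $g$ strictly between $t_m+\Lambda$ and $n$. These sums are distinct, because $0<kR<\Lambda$ and the differences $t_i-t_j$ are distinct multiples of $\Lambda$. Let $D_J$ denote the set of them. It is disjoint from $P$.

If $j\ge i$, then the sum exceeds $n$. These sums are recorded in

$$
\rho_J=-T+\sum_{j\in J}\ \sum_{i=1}^{j}\ \sum_{k\in X_i}\beta^{-g-kR-(t_j-t_i)}. \tag{8}
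$$

For each $j$, the numbers $kR+t_j-t_i$ in (8) are distinct positive multiples of $R$. So (5) gives $|\rho_J|\le2\beta^{-g}\omega=o(\omega)$, and therefore $\varepsilon+\rho_J>0$.

Form the disjoint union

$$
W_J=\big(P\setminus\{t_j:j\in J\}\big)\ \cup\ D_J\ \cup\ \bigcup_{j\in J_0}(t_j+E).
$$

As $t_0=0$, equation (6) gives $U=\beta^{-t_0}+\sum_{t\in P}\beta^{-t}+\beta^{-n}(\varepsilon-T)$. Multiplying each term $\beta^{-t_j}$, $j\in J_0$, by the left side of (4) yields

$$
U=\sum_{v\in W_J}\beta^{-v}+\beta^{-n}(\varepsilon+\rho_J).
$$

Let $\mathbf y^J$ be the incidence vector of $W_J\setminus\{n\}$, and let $u_t^J$ be its trajectory under (2). Then

$$
u^J_t=\sum_{v\in W_J,\ v>t}\beta^{t-v}+\beta^{t-n}(\varepsilon+\rho_J)\quad(t<n),\qquad u_n^J=U+\rho_J. \tag{9}
$$

In particular, $S_n(\mathbf y^J)=-\rho_J$. The periods $1\le t<n$ are divided into three cases.

1. *The period is a decision period $t_j$.* The next two elements of $P$ are $t+2g+2$ and $t+4g$. If $j\notin J$, then $y_t^J=1$. If $j\in J$, then $y_t^J=0$ and the set $t+E$ contributes $1-O(\omega^3)$ to (9). Either way,
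$$
u_t^J+y_t^J=1+(\beta^{-2}+o(1))\,\omega. \tag{10}
$$

2. *The period is $t_j+k$ with $j\in J_0$ and $1\le k<\ell$.* Then (9) gives $u_t^J=r_k+o(1)$. By (3), $\omega<u_t^J<1$.

3. *Any other period.* First note that every $v\in P\cup D_J$ satisfies
$$
1<u_v^J+y_v^J=1+o(1).
$$
This follows from (10) for a decision period, and from (9) for $v=n$. For any other such $v$, one has $y_v^J=1$, and all later elements of $W_J$ are at least $v+g$. So (9) gives $0<u_v^J=o(1)$.

   Now let $v$ be the least element of $P\cup D_J$ that exceeds $t$. As $t$ is not in case 1 or 2, there is no setup strictly between $t$ and $v$. Hence
$$
u_t^J=\beta^{t-v}(u_v^J+y_v^J)\le\beta^{-1}+o(1)<1 .
$$
If $y_t^J=1$, then either $t=t_j+\ell$ with $j\in J_0$, or $t$ is an element of $P\cup D_J$ that is not a decision period. Since $\ell\ge2$, both possibilities give $v-t\le2g$, and so $u_t^J>\omega$.

Cases 2 and 3 show that, for every period $1\le t<n$ that is not a decision period,

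$$
u_t^J<1,\qquad\text{and}\qquad u_t^J>\omega\ \text{ if } y_t^J=1. \tag{11}
$$

Together with (7) and (10), this gives

$$
S_t(\mathbf y^J)\ge(\beta^{-1}-\beta^{-2}-o(1))\,\omega,\qquad 1\le t<n. \tag{12}
$$

### 3.4 Recognizing an exact cover

Let $\lambda=\beta^{-g-qR}=o(\omega)$, and choose a rational $\tau\in[\lambda/40,\lambda/20]$. Let $c_k$ count the indices $j\in J$ with $k\in X_j$. The terms of (8) with $i<j$ total at most $2m\beta^{-3R}\lambda=o(\lambda)$. Thus

$$
\rho_J=\sum_{k=1}^q(c_k-1)\beta^{-g-kR}+o(\lambda).
$$

If $J$ is an exact cover, then every $c_k$ equals one. With (12), this yields

$$
S_t(\mathbf y^J)\ge10\tau\quad(1\le t<n),\qquad |S_n(\mathbf y^J)|\le\tau. \tag{13}
$$

If $J$ is not an exact cover, then let $k$ be the least index with $c_k\ne1$. By (5),

$$
|\rho_J|\ge\beta^{-g-kR}(1-2m\beta^{-R})-o(\lambda)\ge(1-o(1))\lambda>10\tau. \tag{14}
$$

It remains to exclude the vectors that are not of the form $\mathbf y^J$. Suppose that $\mathbf y\in\{0,1\}^n$ satisfies

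$$
S_t(\mathbf y)\ge-10\tau\quad(t\in N),\qquad S_n(\mathbf y)\le10\tau. \tag{15}
$$

By (7), its trajectory has $u_t\le U+10\tau<1+\omega$. Also $u_n>0$, so reading (2) backwards gives $u_t>0$ for all $t$.

Let $J=\{j\ge1:y_{t_j}=0\}$, and suppose that $\mathbf y$ first differs from $\mathbf y^J$ in period $t$. This is not a decision period, and $u_t=u_t^J+y_t^J-y_t$. There are three possibilities.

- If $t<n$ and $y_t^J=1$, then (11) gives $u_t>1+\omega$.
- If $t<n$ and $y_t^J=0$, then (11) gives $u_t<0$.
- If $t=n$, then $S_n(\mathbf y)=1-\rho_J>10\tau$.

Each is a contradiction, so $\mathbf y=\mathbf y^J$. Now (15) gives $|\rho_J|\le10\tau$, and $J$ is an exact cover by (14).

### 3.5 Rational data

Let a sign $\sigma\in\{-1,1\}$ be given. Subtract $3\sigma\tau/(1+\beta+\dots+\beta^{n-1})$ from $d$. For every $\mathbf y$, this adds $3\sigma\tau$ to $S_n$ and changes each $S_t$ by at most $3\tau$. Next replace $\beta$ and the new $d$ by rationals in $I$ and $(0,1)$, close enough that each $S_t(\mathbf y)$ changes by at most a further $\tau$.

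The partial derivatives of (1) in $\beta$ and $d$ are at most $n^22^n$ in absolute value, and $\tau\ge2^{-n}/40$. So $O(n)$ bits of accuracy suffice. Bisection in (4) finds $\beta$ to any polynomial number of bits in polynomial time. The number $\lambda$ and the shifted demand are explicit rational functions of $\beta$ with derivatives bounded by $2^{O(n)}$. Hence $\tau$ and the rounded data can be computed in polynomial time.

Each $S_t(\mathbf y)$ has changed by at most $4\tau$ in total. For an exact cover $J$, the new value of $\sigma S_n(\mathbf y^J)$ lies in $[\tau,5\tau]$. With $\kappa=6\tau$, conditions (13) and (15) now give the following.

**Proposition 1.** *Fix a nonempty open interval $I\subseteq(1,2)$ and $\sigma\in\{-1,1\}$. From an exact cover instance one can compute, in polynomial time, a horizon $n=O(qm^4)$ and rationals $\beta\in I$ and $d,\kappa\in(0,1)$ for which the stocks (1) have these properties.*

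1. *If an exact cover exists, then some $\mathbf y\in\{0,1\}^n$ has $S_t(\mathbf y)\ge\kappa$ for $1\le t<n$, and $0\le\sigma S_n(\mathbf y)\le\kappa$.*
2. *If some $\mathbf y\in\{0,1\}^n$ has $S_t(\mathbf y)\ge-\kappa$ for all $t\in N$, and $S_n(\mathbf y)\le\kappa$, then an exact cover exists.* □

## 4 Implications for a stationary gain

### 4.1 Lot sizing with growing stock

Let $I\subseteq(1,2)$, and apply Proposition 1 with $\sigma=1$. In every period set

$$
\mu_t=\beta,\qquad d_t=d,\qquad f_t=1,\qquad p_t=0,\qquad h_t=\beta-1,
$$

and let $h_0=1+\beta^n$. Summing the balance equations gives

$$
(\beta-1)\sum_{t\in N}s_t=nd-\sum_{t\in N}x_t+\beta s_n-s_0 .
$$

So the cost of a feasible schedule is

$$
nd+\sum_{t\in N}(y_t-x_t)+\beta s_n+\beta^ns_0, \tag{16}
$$

and its stocks are

$$
s_t=S_t(\mathbf y)+\beta^{t-1}s_0-\sum_{i\le t}\beta^{t-i}(y_i-x_i). \tag{17}
$$

For DLS-CC-G and DLSI-CC-G, take the cost threshold $nd+\beta\kappa$. If an exact cover exists, then the vector in property 1 meets this threshold with $s_0=0$. Conversely, a schedule that meets it has $s_n+\beta^{n-1}s_0\le\kappa$ by (16). Then (17) gives $S_t(\mathbf y)\ge-\kappa$ for all $t$ and $S_n(\mathbf y)\le\kappa$. Property 2 gives an exact cover.

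For LS-CC-G and WW-CC-G, take the threshold $nd+\beta^{1-n}\kappa$. A schedule that meets it has $\sum_t(y_t-x_t)\le\beta^{1-n}\kappa$. As $s_0=s_n=0$, equation (17) gives $S_t(\mathbf y)\ge0$ for all $t$ and $S_n(\mathbf y)\le\kappa$. So an exact cover exists.

Conversely, let $\mathbf y$ be as in property 1. Since $S_1(\mathbf y)>0$, one has $y_1=1$. Set $x_1=1-\beta^{1-n}S_n(\mathbf y)\in[0,1]$ and $x_t=y_t$ for $t>1$. Then $s_t=S_t(\mathbf y)-\beta^{t-n}S_n(\mathbf y)\ge0$ and $s_n=0$, and (16) meets the threshold.

### 4.2 Lot sizing with decaying stock

Let $I\subseteq(1/2,1)$, and apply Proposition 1 to $\{1/\mu:\mu\in I\}$ with $\sigma=-1$. Set

$$
\mu_t=1/\beta,\qquad d_t=1-d,\qquad f_t=\beta^{t-1},\qquad p_t=h_t=0\qquad(t\in N),
$$

and let $h_0=2$. Time is now reversed and the setups are complemented. For a setup vector $\mathbf y$, put $y'_t=1-y_{n+1-t}$ and $S'_t=S_t(\mathbf y')$. By induction on $t$, the stock under full production is

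$$
\bar s_t=\beta S'_{n-t}+\beta^{1-t}(s_0-S'_n),\qquad t\in N. \tag{18}
$$

The cost is $K_0-S'_n+2s_0$, where $K_0=(1-d)\sum_{t\in N}\beta^{t-1}$. Take the threshold $K_0+\kappa$ in all four problems.

If an exact cover exists, then choose $\mathbf y'$ by property 1 and set $s_0=0$. All stocks (18) are nonnegative and the threshold is met. For LS-CC-G and WW-CC-G the schedule is then trimmed.

Conversely, consider a feasible schedule that meets the threshold. It has $\bar s_t\ge s_t\ge0$, so (18) with $t=n$ gives $s_0-S'_n\ge0$. The cost bound reads $(s_0-S'_n)+s_0\le\kappa$. Hence $s_0$ and $s_0-S'_n$ both lie in $[0,\kappa]$, and $|S'_n|\le\kappa$. For $t<n$, equation (18) gives $S'_{n-t}\ge-\beta^{-t}\kappa\ge-\kappa$. Property 2 gives an exact cover.

The reductions of Sections 4.1 and 4.2 establish the main result.

**Theorem 1.** *Fix a nonempty open interval $I$. Each of LS-CC-G, WW-CC-G, DLS-CC-G and DLSI-CC-G is NP-hard with unit capacity, zero production costs, a stationary demand in $(0,1)$, and a stationary gain $\mu\in I$ given in the input, in each of the following cases.*

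1. *$I\subseteq(1,2)$, and the costs are stationary, with $f_t=1$ and $h_t=\mu-1$ for $t\in N$.*
2. *$I\subseteq(1/2,1)$, with $f_t=\mu^{1-t}$ and $h_t=0$ for $t\in N$.* □

### 4.3 Polynomially solvable cases

In this section the projected problem is used, with $w_1=1$.

**Gains that are all at least 2, or all at most 1/2.** Read in the appropriate direction, each weight is at least twice the next. Knapsack constraints with such weights are lexicographic constraints (see, e.g., Gupte, 2016). Consider the auxiliary problem of minimizing a linear function of $\mathbf y\in\{0,1\}^n$ subject to $M$ inequalities, each of which bounds some sum $\sum_{t=k}^lw_ty_t$ from above or below. Reverse the indices if necessary so that the weights decrease.

Each weight exceeds the sum of all later ones. So each inequality, unless it is unsatisfiable, compares $(y_k,\dots,y_l)$ lexicographically with a threshold string that can be found greedily. Choose $y_1,y_2,\dots$ in order. After step $t$, call an inequality *tied* if $k\le t<l$ and $y_k,\dots,y_t$ agree with its threshold. An inequality with $k\le t$ that is not tied has already been decided. The tied set and $y_{t+1}$ determine the next tied set, and whether a violation occurs.

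As in string matching (Aho and Corasick, 1975), the longest match determines all the others. A tied inequality with least $k$ fixes $y_k,\dots,y_t$, and hence the whole tied set. So at most $M+1$ tied sets occur at each step, and the auxiliary problem is a shortest path problem in an acyclic network of polynomial size.

In DLS-CC-G one has $s_0=0$. In DLSI-CC-G, reducing $s_0$ as far as possible shows that some optimal solution has $s_i=0$ for some $i\in\{0,\dots,n\}$. Once $i$ is fixed, every projected stock is a constant plus or minus a sum of $w_ty_t$ over consecutive periods. Both problems therefore reduce to at most $n+1$ auxiliary problems.

For LS-CC-G and WW-CC-G, some optimal solution splits into intervals with zero stock at both ends, in each of which $x_t=y_t$ for all but at most one period (Florian and Klein, 1971). Fix such an interval $\{k,\dots,l\}$, the exceptional period $j$, and $y_j$. Then

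$$
\hat s_t=\sum_{i=k}^t(w_iy_i-\hat d_i)\quad(t<j),\qquad
\hat s_t=\sum_{i=t+1}^l(\hat d_i-w_iy_i)\quad(t\ge j),
$$

$$
w_jx_j=\sum_{i=k}^l\hat d_i-\sum_{k\le i\le l,\ i\ne j}w_iy_i .
$$

After index $j$ is deleted, the conditions $\hat s_t\ge0$ and $0\le x_j\le y_j$ define an auxiliary problem. There are $O(n^3)$ of these problems, and a shortest path computation over the intervals combines their solutions.

**Stationary costs and a stationary gain $\mu\le1$.** The projected problem has nondecreasing capacities, constant setup costs and nonincreasing unit production costs. Capacitated lot sizing under these conditions is polynomially solvable (Bitran and Yanasse, 1982; Chung and Lin, 1988). This covers LS-CC-G and WW-CC-G.

In the discrete problems the cost is a constant plus $a_0s_0+\sum_ta_ty_t$. Here $a_0\ge0$, and $a_t=f+p+h\sum_{i=0}^{n-t}\mu^i$ is nonnegative and nonincreasing in $t$. For a given $s_0$, let $\mathbf y^*$ be the lexicographically least feasible vector, if there is one. It can be found greedily, since a prefix extends to a feasible vector exactly when its extension by ones is feasible.

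Every feasible $\mathbf y$ satisfies $\sum_{i\le t}y_i^*\le\sum_{i\le t}y_i$ for all $t$. To see this, suppose that $t$ is the first violation. Then $y_t^*=1$ and $y_t=0$. The two vectors have equally many setups before $t$, and each of these setups occurs in $\mathbf y^*$ no earlier than its counterpart in $\mathbf y$. The weights are nondecreasing, so $\mathbf y^*$ has at least as much stock after period $t-1$. Continuing it with $y_t,\dots,y_n$ gives a lexicographically smaller feasible vector, which is a contradiction.

Summation by parts now shows that $\mathbf y^*$ is optimal for this $s_0$, which solves DLS-CC-G. As $s_0$ increases the feasible set grows, so no prefix sum of $\mathbf y^*$ increases. Hence $\mathbf y^*$ takes at most $n^2+1$ values, each on an interval of values of $s_0$ that contains its left endpoint. These endpoints lie in $[0,\sum_t\hat d_t]$ and are integer combinations of the $w_t$ and $\hat d_t$. They can be found by binary search after denominators are cleared. One of them is optimal for DLSI-CC-G.

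**Theorem 2.** *With nonnegative data, each of the four problems is polynomially solvable if all $\mu_t\ge2$, if all $\mu_t\le1/2$ (for $t\in N$), or if the costs and the gain are stationary and $\mu\le1$.* □

Theorems 1 and 2 together decide every open interval of gains.

**Corollary 1.** *Restrict any of the four problems to nonnegative data and a stationary gain in a fixed nonempty open interval $I\subseteq(0,\infty)$. The problem is NP-hard if $I$ meets $(1/2,2)$, and polynomially solvable otherwise. With stationary costs, it is NP-hard if $I$ meets $(1,2)$, and polynomially solvable otherwise.* □

## 5 Lot sizing with two fixed gains

The gain in Theorem 1 has many digits. It will now be shown that long numbers are unnecessary when the data may vary over time. Fix $\gamma=a/b>1$ in lowest terms with $b\ge2$, and an integer $c$ with $\gamma^c\ge2+a/(\gamma-1)$. Implied constants in this section depend only on $\gamma$.

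### 5.1 Small differences of large capacities

Let $L\ge1$ be an integer, let $\delta\in[0,1]$ be rational, and put $A=\lfloor b^L(\gamma^{L+c}-\delta)\rfloor$. Since $b$ is invertible modulo $a$, digits $z_0,\dots,z_{L-1}\in\{0,\dots,a-1\}$ can be chosen successively so that $a^{k+1}$ divides $A-\sum_{i\le k}z_ia^ib^{L-i}$ for each $k<L$. Thus $A=\sum_{i=0}^Lz_ia^ib^{L-i}$ for an integer $z_L$. Division by $b^L$ gives

$$
\delta\le\gamma^{L+c}-\sum_{i=0}^Lz_i\gamma^i\le\delta+b^{-L}. \tag{19}
$$

Moreover, $z_L\gamma^L\ge\gamma^{L+c}-2-a\gamma^L/(\gamma-1)\ge0$, and $z_L\le\gamma^c$. So the sum in (19) is the total of a nonempty list of $O(L)$ powers of $\gamma$, each at least one.

### 5.2 The reduction

An instance of subset sum (Karp, 1972) consists of positive integers $v_1,\dots,v_m\le V$, and asks whether $\sum_{i\in J}v_i=V$ for some $J$. For a positive integer $M$, let $\eta=\gamma^{-M}$. Let $L=O(M)$ be least with $b^{-L}\le\eta^3$, and put $H=L+c$.

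For each $i$, (19) supplies a list of $\nu_i=O(M)$ powers of $\gamma$ with total $\gamma^H-\delta_i$, where

$$
v_i\eta^2\le\delta_i\le v_i\eta^2+\eta^3 .
$$

The cost threshold is $K=\frac12+\sum_i\nu_i=O(mM)$. Choose $M=O(\log(2mV))$ large enough that $\eta\le(10mKV)^{-2}$.

Greedy expansion approximates any rational in $[0,1]$ from below, to within $\eta^3$, by a sum of $O(M)$ terms $\gamma^{-j}$ with $0\le j\le3M$, repetitions being allowed. Let $\theta_i$ be such an approximation of $v_i/(2V+1)$, and let $D$ be one of $V\eta^2$.

Each period receives an integer *level* $k_t$, and consecutive levels differ by exactly one. Set $\mu_t=\gamma^{k_t-k_{t+1}}\in\{\gamma,1/\gamma\}$, so that the weights can be taken as $w_t=\gamma^{k_t}$. All production costs are zero and $h_0=1$. Unless stated otherwise, a period has $d_t=h_t=0$ and the prohibitive setup cost $f_t=K+\frac12$.

The first period has level $-3M$. For each $i=1,\dots,m$ there follows a block containing, in this order:

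1. a *lead period* at level $H$, with $f_t=\nu_i$;
2. for each term $\gamma^{-j}$ of $\theta_i$, a *holding period* at level $H+j$, with $h_t=1$;
3. for each power $\gamma^k$ in the $i$th list, a *demand period* at level $k$, with $d_t=f_t=1$;
4. a *check period* at level $-M$, with $h_t=1$.

After the last block there is, for each term $\gamma^{-j}$ of $D$, a period at level $-j$ with $d_t=1$. Default periods are inserted wherever needed to make consecutive levels differ by one. The horizon is $O(mM^2)$, and all costs are integers of magnitude $O(mM)$.

Suppose that $\sum_{i\in J}v_i=V$. Take $s_0=0$. Produce at capacity in the lead periods of the blocks in $J$, and in the demand periods of the other blocks. The projected surplus after the last block is $\Delta=\sum_{i\in J}\delta_i$. Since $D\le\Delta\le(V+m)\eta^2$, all demands are met.

The setups cost $K-\frac12$. Each check period costs at most $\Delta/\eta$. The holding periods of block $i$ have total projected unit cost $\gamma^{-H}\theta_i\le1$. So they cost at most $\theta_i+\Delta$ if $i\in J$, and at most $\Delta$ otherwise. The total holding cost is at most

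$$
\frac{V}{2V+1}+2m(V+m)\eta\le\frac12 .
$$

The threshold is therefore met, after trimming in the case of LS-CC-G and WW-CC-G.

Conversely, take a schedule of cost at most $K$ in any of the four problems. It has setups only in lead and demand periods. Its projected stock is at most $K\eta^3$ initially and at most $K\eta$ in each check period. Every block is thus entered with projected stock below one.

If the lead period of a block has no setup, then the projected stock cannot increase within that block. Every demand period has projected demand at least one, and so must have a setup. Hence block $i$ incurs a setup cost of at least $\nu_i$ in every case. By integrality and the cost bound, it incurs exactly $\nu_i$.

Let $J$ index the blocks whose lead period has a setup. These blocks have no other setup. Block $i$ increases the projected stock by at most $\delta_i$ if $i\in J$, and does not increase it otherwise. Meeting the final demands requires $K\eta^3+\sum_{i\in J}\delta_i\ge D$. Therefore

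$$
\sum_{i\in J}v_i\ge V-(K+m+1)\eta>V-1 .
$$

For $i\in J$, the projected stock in the holding periods of block $i$ is at least $\gamma^H-\delta_i$. These periods cost at least $\theta_i-\delta_i\ge v_i/(2V+1)-\eta$. The total holding cost is at most $\frac12$, so

$$
\sum_{i\in J}v_i\le(2V+1)\big(\tfrac12+m\eta\big)<V+1 .
$$

It follows that $\sum_{i\in J}v_i=V$, which completes the reduction.

**Theorem 3.** *Fix a rational $\gamma>1$ that is not an integer. Each of LS-CC-G, WW-CC-G, DLS-CC-G and DLSI-CC-G is strongly NP-hard, even with unit capacity, $\mu_t\in\{\gamma,1/\gamma\}$, $d_t,h_t\in\{0,1\}$, $p_t=0$, and polynomially bounded integer setup costs.* □

## 6 Concluding remarks

Constant capacity lot sizing with inventory gains was shown in Section 4.1 to be NP-hard without any variation of the data over time. Sections 4.2 and 4.3 completed the classification of the open intervals in which a stationary gain makes the problems hard, for stationary and for arbitrary nonnegative costs. Section 5 showed that, with time varying data, two fixed gains such as $3/2$ and $2/3$ rule out pseudopolynomial algorithms unless P = NP.

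The gain in Theorem 1 is stationary but depends on the instance, while the gains in Theorem 3 are fixed but not stationary. The complexity for a single fixed stationary gain in the hard range, such as $\mu=3/2$, is not settled here.
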